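# Storage and Flow-Reversal Design for a Two-Node Stochastic Resource System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two storage nodes with Brownian net supply of equal volatility $\sigma$ start half full and share a link of capacity $U$. Both must stay within their limits over a horizon $T$ with a fixed probability. The optimal bang-bang policy reverses the link infinitely often. We ask how much storage is needed when only $k$ reversals are allowed. For independent noises and $U\ge\sigma/\sqrt T$, we prove that the storage needed in excess of perfect pooling is, up to constant factors,
$$\sigma^2/U+\sigma\sqrt T\,2^{-k/2}(1+k)^{-3/2}.$$
When $k$ and $U^2T/\sigma^2$ are both large, the costs of limited capacity and of limited reversals add asymptotically. Consequently, the excess storage of the bang-bang policy is recovered at a sharp threshold of $\log_2(U^2T/\sigma^2)-3\log_2\ln(U^2T/\sigma^2)$ reversals. For noises with correlation $r\in(-1,1)$, the base $2^{-1/2}$ becomes $\sqrt{(1-r)/2}$.

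## 1. Introduction

A link between two storage sites lets a surplus at one cover a shortage at the other, so both can be built smaller. Dey, Khatana, Mani and Salapaka [1] quantify this saving for two nodes with Brownian net supply. Their optimal policy always sends resource from the fuller node to the emptier one at full rate. The difference between the two levels changes sign infinitely often, and so does the flow. For a pipeline, or a direct-current cable whose polarity must be switched, each reversal is a significant operation.

This article treats the number of reversals as a design variable, alongside storage and transport capacity. We ask (i) how a link should be run when it may reverse at most $k$ times, (ii) how fast the required storage approaches that of perfect pooling as $k$ grows, and (iii) how many reversals a link of given capacity needs to match the bang-bang policy.

### 1.1 Related Work

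The closest work is [1]. It identifies $T^{-1/2}$ as the critical order of the link capacity, with no restriction on reversals. Optimality of bang-bang drift goes back to Beneš [2], and the comparison argument we use for it is that of Ikeda and Watanabe [3].

With unlimited capacity, our policy solves a Skorokhod problem in a moving interval, as studied by Burdzy, Kang and Ramanan [4]. When both nodes are nearly empty or nearly full, the state is an obliquely reflected Brownian motion in a wedge. Varadhan and Williams [5] analyzed such processes through homogeneous harmonic functions, and we use the same device. Williams [6] showed that, for the reflection directions arising here, the process fails to be a semimartingale at the vertex. Minimizing the number of monotone pieces of a path in a tube is familiar from the taut string method [7], and Lemma 1 is a causal form of that idea. The mechanism by which an exponential tilt produces a factor $k^{-3/2}$ is classical for conditioned random walks [8] and for branching processes in random environment [9].

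We know of no earlier result on pooling under a reversal budget. For two nodes of equal volatility that start half full, at a fixed reliability level, our contributions are as follows.

1) For unlimited capacity, we give a policy that is optimal for every $k$, even among policies that know the future. We determine its excess storage up to constant factors.

2) For finite capacity of at least the critical order, we determine the excess storage up to constant factors. We also prove that the two limitations have asymptotically additive costs.

3) We locate the critical number of reversals within a bounded window. For independent noises and a fixed link, each doubling of a long horizon calls for about one more reversal.

Sections 2 and 3 set up the problem, Section 4 presents the results, and Section 5 concludes. Proofs are in the appendices.

## 2. System Model

Each node has storage capacity $N$. If $V(t)$ is the net amount sent from node 1 to node 2 by time $t$, the levels are
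$$X_1(t)=\tfrac N2+\sigma W_1(t)-V(t),\qquad X_2(t)=\tfrac N2+\sigma W_2(t)+V(t).$$
Here $(W_1,W_2)$ is a Brownian motion with unit variances and correlation $r\in(-1,1)$. The model of [1] has $r=0$.

A policy is a continuous adapted process $V$ with $V(0)=0$. It respects the capacity $U\in(0,\infty]$ if it is $U$-Lipschitz, which is no restriction when $U=\infty$.

For a function $v$ on an interval $I$, let $\nu(v;I)$ be the supremum of those $j$ for which there are $t_0<\dots<t_j$ in $I$ whose increments $v(t_i)-v(t_{i-1})$ are nonzero and alternate in sign. Thus $\nu$ counts monotone runs. A policy makes *at most $k$ reversals* if $\nu(V;[0,T])\le k+1$ almost surely. Pausing the flow and resuming it in the same direction is not a reversal.

## 3. Problem Formulation

Fix $\delta\in(0,1)$. For $k\in\{0,1,\dots,\infty\}$, let $N(U,k)$ be the infimum of those $N$ for which
$$\sup_V\ \mathbb P\big[X_1(t),X_2(t)\in[0,N]\text{ for all }t\le T\big]\ge1-\delta. \tag{1}$$
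The supremum is over policies that respect $U$ and make at most $k$ reversals. For finite $U$, Girsanov's theorem shows that the open interval $(0,N)$ gives the same probability.

Let $N_{\rm pool}$ be the value of $N$ at which $X_1+X_2$ stays in $[0,2N]$ up to time $T$ with probability exactly $1-\delta$. We study the *excess storage*
$$\Delta(U,k):=N(U,k)-N_{\rm pool}.$$
The benchmark $2\sigma\sqrt{T\ln(2/\delta)}$ used in [1] comes from an exponential tail bound and exceeds $N_{\rm pool}$ by a factor depending on $\delta$. We need the exact value because the effects of interest are smaller than that gap.

## 4. Solution Methodology

We treat limited capacity and limited reversals separately, and then combine them.

### 4.1 Fundamental Limits

#### 4.1.1 Perfect pooling

Put $\sigma_c=\sigma\sqrt{2(1+r)}$ and $\sigma_d=\sigma\sqrt{2(1-r)}$, and define
$$a=\frac{N}{\sigma_c\sqrt T},\qquad u=\frac{2U\sqrt T}{\sigma_d},\qquad \kappa=\frac{\sigma_c}{\sigma_d},\qquad \rho=\cos(\arctan\kappa)=\sqrt{\frac{1-r}2}.$$
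Measure time in units of $T$, and set
$$S=\frac{X_1+X_2-N}{\sigma_c\sqrt T},\qquad D=\frac{X_2-X_1}{\sigma_d\sqrt T},\qquad v=\frac{2V}{\sigma_d\sqrt T}.$$
Then $D=B+v$, where $(S,B)$ is a standard planar Brownian motion and $v$ is $u$-Lipschitz. Both nodes are within their limits exactly when
$$|D_t|\le\kappa G_t,\qquad G_t:=a-|S_t|. \tag{2}$$
This region is a rhombus. We call $\{D=\kappa G\}$ and $\{D=-\kappa G\}$ its two *sides*, and we call a path *safe* if (2) holds on $[0,1]$. The supremum in (1) is denoted by $\Phi(a,u,k)$. It is nondecreasing in $a$.

Let $\zeta$ be the first zero of $G$, let $M=\min_{[0,1]}G$, and let $F(a)=\mathbb P[\zeta>1]$. The function $F$ is the distribution function of $\max_{[0,1]}|S|$, and it has a continuous positive derivative on $(0,\infty)$. Up to a null set, safety requires $\zeta>1$. Hence $\Phi\le F$, and $N_{\rm pool}$ corresponds to $a_*=F^{-1}(1-\delta)$.

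Below, $a$ ranges over an arbitrary compact interval $J\subset(0,\infty)$, and all estimates are uniform on $J$. Unless stated otherwise, positive constants $c,C$ depend only on $r$, $\delta$ and $J$. We write $x\asymp y$ for $cy\le x\le Cy$. In the theorems, the constants depend only on $r$ and $\delta$.

#### 4.1.2 Unlimited reversals

Let $p_u(a):=F(a)-\Phi(a,u,\infty)$ be the reliability lost to finite capacity alone.

**Proposition 1.** *For finite $u$, the bang-bang policy $dv=-u\operatorname{sgn}(D)\,dt$ attains $\Phi(a,u,\infty)$. For large $u$ we have $p_u(a)\asymp1/u$, and the Lipschitz constant of $p_u$ on $J$ tends to zero as $u\to\infty$.*

The first assertion is known [1–3]. The proof is in Appendix A.

### 4.2 Optimal Transport Policy Under a Reversal Budget

Let $\psi\ge0$ be a continuous function of time. Call a continuous $v$ *$\psi$-reactive* if it is nondecreasing on every interval where $B+v<\psi$, and nonincreasing on every interval where $B+v>-\psi$. Such a policy acts only when the imbalance is at or beyond $\pm\psi$.

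**Lemma 1.** *Let $v$ be $\psi$-reactive on $I=[s,t]$, and let $w$ be any function with $|B+w|\le\psi$ on $I$. Then $\nu(v;I)\le\nu(w;I)+1$. If $w(s)=v(s)$, then $\nu(v;I)\le\nu(w;I)$.*

The proof is in Appendix B.

The *lazy policy* transfers only when a node is empty or full, and only as much as is necessary. Formally, let $\tau_1$ be the first time at which $D$ touches a side. From $\tau_j$ on, reflect $D$ at that side by the one-sided Skorokhod map, until the time $\tau_{j+1}$ at which it touches the opposite side. This defines a $\kappa G$-reactive policy that satisfies (2) up to time $\zeta$; see [4].

The lazy policy is monotone between successive times $\tau_j$. It also moves immediately after each of them almost surely, because a Brownian motion immediately exceeds its starting value. On $\{\zeta>1\}$, it therefore makes more than $k$ reversals exactly when $\tau_{k+2}<1$. In that case Lemma 1 shows that no safe path with at most $k$ reversals exists. Hence the lazy policy frozen at $\tau_{k+2}\wedge\zeta$ is optimal for $U=\infty$, even among policies that know the future, and
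$$\Phi(a,\infty,k)=F(a)-q_k(a),\qquad q_k(a):=\mathbb P[\tau_{k+2}<1<\zeta]. \tag{3}$$

Define $g_k:=\rho^k(1+k)^{-3/2}$ and $g_\infty:=0$.

**Theorem 1.** *Fix $r\in(-1,1)$ and $\delta\in(0,1)$. For all $k\ge0$,*
$$\Delta(\infty,k)\asymp\sigma\sqrt T\,\rho^k(1+k)^{-3/2}.$$

For independent noises, $\rho=2^{-1/2}$. The theorem rests on two intermediate results. Reversals accumulate near the two vertices where $G=0$. There the rhombus is a wedge, and each passage between the sides multiplies $G$ by an independent factor.

**Lemma 2.** *Let $G$ be a standard Brownian motion started at $y>0$ and independent of $B$. Run the lazy policy in the wedge $|D|\le G\tan\varphi$, where $0<\varphi<\pi/2$, starting on one side. Let $\tau$ be the first time at which it reaches the other side or the vertex, and put $R=G_\tau/y$. Then $R>0$ almost surely, and*
$$\mathbb E R^p=\frac{\cos\varphi}{\cos((2p-1)\varphi)},\qquad 0<\operatorname{Re}p<1. \tag{4}$$

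For $\varphi=\arctan\kappa$, the minimum of (4) over real $p$ is $\rho$, attained at $p=1/2$. The polynomial factor in $g_k$ arises because $G$ is bounded above and must recover for the system to survive.

**Proposition 2.** *For all $k\ge0$ and $a,a'\in J$,*
$$q_k(a)\asymp g_k,\qquad |q_k(a)-q_k(a')|\le Cg_k|a-a'|.$$

These two results are proved in Appendices C and D, and Theorem 1 in Appendix G.

### 4.3 Critical Number of Reversals

A link of finite capacity cannot wait until a node is empty. It must act earlier, and acting earlier uses up reversals. The next theorem shows that this conflict costs nothing to leading order.

**Theorem 2.** *Fix $r\in(-1,1)$ and $\delta\in(0,1)$. For all $u\ge1$ and $0\le k\le\infty$,*
$$\Delta(U,k)\asymp\frac{\sigma^2}{U}+\sigma\sqrt T\,g_k. \tag{5}$$
*Moreover, as $u$ and $k$ both tend to infinity, at any relative rate,*
$$\Delta(U,k)=(1+o(1))\big[\Delta(U,\infty)+\Delta(\infty,k)\big]. \tag{6}$$

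**Corollary 2.1.** *Let $u\to\infty$, let $k$ depend on $u$, and put*
$$k^*(u)=\frac{\ln u-\frac32\ln\ln u}{\ln(1/\rho)}.$$
*The ratio $\Delta(U,k)/\Delta(U,\infty)$ tends to $1$ if and only if $k-k^*\to+\infty$. It tends to $\infty$ if and only if $k-k^*\to-\infty$.*

For independent noises,
$$k^*=\log_2\frac{U^2T}{\sigma^2}-3\log_2\ln\frac{U^2T}{\sigma^2}+O(1).$$
For the capacities $U=c_pT^{-1/2+\epsilon}$ considered in [1], this is $2\epsilon\log_2T-3\log_2\ln T+O(1)$.

We prove Theorem 2 with an explicit policy. Fix $\eta\in(0,\frac12]$ and set
$$b=\frac{(\ln u)^2}{u},\qquad \psi_t=\kappa\max\{\eta G_t,\,G_t-b\},\qquad dv=-u\operatorname{sgn}(D)\mathbf 1\{|D|>\psi\}\,dt. \tag{7}$$
The equation for $(S,D)$ has bounded measurable drift, so it has a strong solution [10]. Away from the vertices, this policy acts only when a node is nearly empty or nearly full. Near a vertex it is bang-bang outside a thin wedge. We freeze it when its $(k+2)$-th run is about to begin.

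The main difficulty comes from paths that pass close to a vertex and survive. Their probability is of order $b$, which is much larger than the accuracy $1/u$ that we need. The following lemma controls the reversals on these paths.

**Lemma 3.** *Fix $\eta\in(0,\frac12]$, and let $v$ be $\psi$-reactive before $\zeta$, with $\psi$ as in (7). As $u\to\infty$, uniformly in $k$ and $v$,*
$$\mathbb P\big[0<M\le2b,\ \nu(v;[0,1])>k+1\big]=o(u^{-1}+g_k).$$

Failures caused by limited capacity occur almost entirely on $\{M\le2b\}$. The two kinds of failure are therefore nearly disjoint.

**Proposition 3.** *As $u\to\infty$, uniformly in $k$,*
$$\Phi(a,u,k)=F(a)-p_u(a)-q_k(a)+o(u^{-1}+g_k).$$
*For each $\varepsilon>0$ there is an $\eta$ for which the frozen policy (7) comes within $\varepsilon(u^{-1}+g_k)$ of this value for all large $u$.*

Appendices E and F prove these two results. Appendix G deduces Theorem 2 and its corollary.

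## 5. Conclusion

In the symmetric two-node system, logarithmically many reversals asymptotically recover the excess storage of the bang-bang policy. The critical number is set by the angle of the safe region at the states where both nodes are empty or both are full. We have not identified the multiplicative constants in (5). Budgets that also count starts and stops of the flow, and networks with more nodes, are left open.

## Appendix A. Proof of Proposition 1

For a policy of finite capacity $u$, put
$$\tilde B_t=\int_0^t\operatorname{sgn}(D)\,dB,\qquad Y_t=\max_{s\le t}\big(\tilde B_t-\tilde B_s-u(t-s)\big),$$
with $\operatorname{sgn}0=-1$. By Lévy's theorem, $(S,\tilde B)$ is a standard planar Brownian motion. So the law of $(S,Y)$ does not depend on the policy. Tanaka's formula gives $|D|\ge Y$, with equality for the bang-bang policy. Hence that policy is optimal, and
$$p_u(a)=\mathbb P[E_1],\qquad E_1:=\{\zeta>1,\ Y_t>\kappa G_t\text{ for some }t\le1\}.$$

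Let $b=(\ln u)^2/u$. Let $\mathcal B_L$ be the event that $\zeta>1$ and that some $0\le s\le t\le1$ satisfy $G_s>L/u$ and
$$\kappa\min\{G_s/2,\,b\}+u(t-s)\le\tilde B_t-\tilde B_s+\kappa|S_t-S_s|. \tag{8}$$

**Lemma 4.** *For fixed $L\ge8/\kappa$, we have $\mathbb P[\mathcal B_L]\le(Ce^{-cL}+o(1))/u$ as $u\to\infty$.*

*Proof.* Put $h=u^{-2}$. Cover $[s,t]$ by a shortest interval $I=[ih,(i+n)h]$ with integers $0\le i\le u^2$ and $n\ge1$. Let $\omega$ be $u$ times the larger of the oscillations of $S$ and $\tilde B$ on $I$. Then $\mathbb P[\omega>x]\le Ce^{-cx^2/n}$, and (8) gives
$$\kappa\min\{uG_s/2,\,(\ln u)^2\}+n-2\le(1+\kappa)\omega.$$

If $G_s\ge2b$, this forces $\omega\ge c(n+(\ln u)^2)$. The probabilities of these events, summed over $i$ and $n$, are $o(1/u)$.

If $L/u<G_s<2b$, it forces $\omega\ge c(n+uG_s)$. With $\ell=\lceil\omega\rceil$, we then have $\ell\ge cL$, $n\le C\ell$, and $G\le C\ell/u$ throughout $I$. The reflection principle gives, for all $t,y>0$,
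$$\mathbb P[\zeta>t,\ G_t\le y]\le Cy^2,\qquad \mathbb P[\zeta>t\mid G_0=y]\le y/\sqrt t.$$
Apply the Markov property at both ends of $I$. The triple $(i,n,\ell)$ contributes at most
$$C\frac{\ell^2}{u^2}\,e^{-c\ell}\,\min\Big\{1,\frac{C\ell}{u\sqrt{(1-(i+n)h)_+}}\Big\}.$$
The last factor sums over $i$ to at most $n+2+C\ell u\le C\ell u$. Summing over $n\le C\ell$ and $\ell\ge cL$ finishes the proof. ∎

If $Y_t>\kappa G_t$ and $\zeta>1$, then (8) holds at the maximizing $s$ in the definition of $Y_t$. Therefore
$$E_1\cap\{M>L/u\}\subset\mathcal B_L. \tag{9}$$
Since $\mathbb P[0<M\le L/u]\le CL/u$ for large $u$, we obtain $p_u\le C/u$.

For the lower bound, let $t^*$ be the first minimizer of $G$ on $[0,1]$. The event $\{0<M\le1/u,\ t^*\ge h\}$ has probability at least $c/u$ for large $u$. For every $t\ge h$,
$$\mathbb P[Y_t>\kappa/u]\ge\mathbb P[\tilde B_t-\tilde B_{t-h}>(1+\kappa)/u]\ge c.$$
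As $Y$ is independent of $S$, this gives $p_u\ge c/u$.

Finally, $F-p_u$ is the distribution function of $\max_{[0,1]}(|S|+Y/\kappa)$, which is a convex functional of $(S,\tilde B)$. Gaussian measures are log-concave [11], so $\ln(F-p_u)$ is concave in $a$. It converges to the continuously differentiable function $\ln F$. By concavity, its one-sided derivatives converge locally uniformly as well. Hence the Lipschitz constant of $p_u$ on $J$ tends to zero. ∎

## Appendix B. Proof of Lemma 1

Take $t_0<\dots<t_j$ along which the increments of $v$ alternate. For $i\ge1$, let $t_i'\in(t_{i-1},t_i]$ be the first time after $t_{i-1}$ at which $v=v(t_i)$.

Suppose the $i$-th increment is positive. Then $v$ is not nonincreasing on any left neighborhood of $t_i'$. By reactivity and continuity, $B+v\le-\psi$ at $t_i'$, so $w(t_i')\ge v(t_i)$. For a negative increment we likewise get $w(t_i')\le v(t_i)$. The increments of $w$ along $t_1',\dots,t_j'$ therefore alternate, and $\nu(w;I)\ge j-1$.

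Now let $w(s)=v(s)$, and assume by symmetry that the first increment is positive. If $v(s)\le v(t_0)$, then $s,t_1',\dots,t_j'$ gives $j$ alternating increments of $w$. Otherwise $s,t_0,\dots,t_j$ gives $j+1$ alternating increments of $v$, and the first part applies. ∎

## Appendix C. Proof of Lemma 2

Write $G+iD=\varrho e^{i\vartheta}$, and start on the side $\vartheta=\varphi$. The function
$$f=\varrho^p\cos\big(p\vartheta+(1-p)\varphi\big)$$
is harmonic and extends continuously by zero to the vertex. Its derivative
$$\partial_Df=-p\varrho^{p-1}\sin\big((p-1)(\vartheta-\varphi)\big)$$
vanishes on the reflecting side. By Itô's formula, $f(G,D)$ is a local martingale up to $\tau$.

We have $|f|\le C_{p,\varphi}G^{\operatorname{Re}p}$. The maximum of $G$ before its first zero exceeds $x\ge y$ with probability $y/x$, so dominated convergence applies. Since $f=\varrho^p\cos\varphi$ on the starting side and $f=\varrho^p\cos((2p-1)\varphi)$ on the other, (4) follows. Letting $p\downarrow0$ gives $\mathbb P[R>0]=1$. ∎

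## Appendix D. Proof of Proposition 2

In the wedge with $\varphi=\arctan\kappa$, successive passages are independent and identically distributed after rescaling. Let $R_i$ be their ratios, and put $Z_j=\sum_{i\le j}\ln R_i$. Define $\hat{\mathbb P}$ by weighting each passage by $R_i^{1/2}/\rho$. By (4), the steps of $Z$ then have characteristic function $x\mapsto1/\cosh(2\varphi x)$. They are symmetric, with a positive density and finite variance.

We use the standard ballot estimate for centered random walks with finite positive variance [12, Appendix A]. For all $x,z\ge0$ and $j\ge0$,
$$\hat{\mathbb P}\Big[\max_{i\le j}Z_i\le x,\ x-Z_j\in[z,z+1]\Big]\le\frac{C(1+x)(1+z)}{(1+j)^{3/2}}. \tag{10}$$

In the rhombus, start the lazy process on a side with $G=y$, and let $\tau$ be the time at which it reaches the other side. Define
$$\mathsf Pf(y)=\mathbb E_y\big[e^{-\lambda\tau}f(G_\tau);\ \tau<\zeta\big],\qquad \chi(y)=y.$$
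By symmetry, the starting point matters only through $y$. Formula (4) gives
$$\mathbb ER^{1/4}=\mathbb ER^{3/4}=\frac{\cos\varphi}{\cos(\varphi/2)}<\rho^{1/2}.$$
Fix $m$ strictly between the last two numbers.

**Lemma 5.** *For a sufficiently large constant $\lambda$, we have $\mathsf P^j\chi\le Cg_j$ for all $j\ge0$, and $\mathsf P\chi^p\le m\chi^p$ for $p\in\{\frac14,\frac34\}$.*

*Proof.* Write $\mathsf P=\mathsf Q+\mathsf Q'$, where $\mathsf Q$ collects the passages during which $S$ does not vanish. These are wedge passages, so $\mathsf Qf(y)\le\mathbb E[f(yR);\,yR\le a]$ for $f\ge0$. With $x=\ln(a/y)$, the change of measure and (10) give
$$\mathsf Q^j\chi(y)\le a\rho^je^{-x/2}\,\hat{\mathbb E}\Big[e^{-(x-Z_j)/2};\ \max_{i\le j}Z_i\le x\Big]\le C_1g_j.$$

Next we show that $\mathsf Q'1\le\varepsilon_\lambda\chi$, where $\varepsilon_\lambda\to0$ as $\lambda\to\infty$. If $y\le a/2$, then $G$ must reach $a$ before $0$, so
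$$\mathsf Q'1(y)\le\frac{\sinh(\sqrt{2\lambda}\,y)}{\sinh(\sqrt{2\lambda}\,a)}\le\frac{2y}{a}\,\frac{\sinh(\sqrt{2\lambda}\,a/2)}{\sinh(\sqrt{2\lambda}\,a)}.$$
If $y>a/2$, then by time $\tau$ either $G$ has fallen to $a/4$, or $B$ has moved by at least $\kappa a/2$ since the last contact with the starting side. In both cases $(S,B)$ has left a fixed neighborhood of its starting point. Thus $\mathbb E_ye^{-\lambda\tau}\to0$ uniformly, which proves the bound.

Put $\beta_j=\sup\mathsf P^j\chi$. The identity $\mathsf P^j=\mathsf Q^j+\sum_{i<j}\mathsf Q^i\mathsf Q'\mathsf P^{j-1-i}$ yields
$$\beta_j\le C_1g_j+\varepsilon_\lambda C_1\sum_{i<j}g_i\beta_{j-1-i}.$$
Since $\sum_{i<j}g_ig_{j-1-i}\le C_2g_j$, induction gives $\beta_j\le2C_1g_j$ once $2\varepsilon_\lambda C_1C_2\le1$. Finally, $\mathsf P\chi^p\le(\mathbb ER^p+a\varepsilon_\lambda)\chi^p$, which gives the second assertion. ∎

Fix this $\lambda$. To pass from discounting to a fixed horizon, let $\tau_0$ be the exit time of $(S,B)$ from a small fixed disc about the origin, lying well inside the rhombus.

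**Lemma 6.** *Let $\theta\ge\tau_0$ be a stopping time, possibly infinite, such that $\theta-\tau_0$ is a function of the path $(S,B)_{\tau_0+\cdot}$. Then*
$$\mathbb P[\theta\le1<\zeta]\le C\,\mathbb E\big[e^{-\lambda\theta}G_\theta;\ \theta<\zeta\big].$$

*Proof.* By rotation invariance and the strong Markov property, $\tau_0$ is independent of the shifted path. It is distributed as an infinite sum of independent exponential variables [13]. Its density $f_0$, extended by zero, is therefore bounded and Lipschitz on $\mathbb R$. With $\pi(t)=\mathbb P[\theta-\tau_0\le t<\zeta-\tau_0]$, we have
$$\mathbb P[\theta\le t_1<\zeta]=\int_0^\infty f_0(t_1-t)\pi(t)\,dt. \tag{11}$$
On $\{\theta<\zeta\}$, the conditional mean of $\zeta-\theta$ is $a^2-S_\theta^2\le2aG_\theta$. Hence
$$\int_0^{t_1}\pi(t)\,dt\le\frac{2ae^{\lambda t_1}}{\mathbb Ee^{-\lambda\tau_0}}\,\mathbb E\big[e^{-\lambda\theta}G_\theta;\ \theta<\zeta\big]. \tag{12}$$
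Take $t_1=1$. ∎

*Upper bound and Lipschitz estimate.* For $\theta=\tau_{k+2}$, Lemmas 5 and 6 give $q_k\le C\sup\mathsf P^{k+1}\chi\le Cg_k$. By Brownian scaling, $q_k(a')$ equals (11) for the rhombus of size $a$, with $t_1=(a/a')^2$. Since $f_0$ is Lipschitz, (12) gives $|q_k(a)-q_k(a')|\le Cg_k|a-a'|$.

*Lower bound.* Put $j=k+1$ and
$$A=\Big\{\max_{i\le j}Z_i\le0,\ Z_j\ge-1\Big\}.$$
The local limit theorem gives $\hat{\mathbb P}[-1\le Z_j\le0]\ge cj^{-1/2}$. Any such path has a cyclic shift in $A$, obtained by starting at a maximum. So $\hat{\mathbb P}[A]\ge cj^{-3/2}$.

We must also keep the passages inside the rhombus and within the horizon. For the $i$-th wedge passage, take the larger of the maximum of $G$ and the square root of the duration. Let $\Lambda_i$ be this quantity divided by the value of $G$ at the start of the passage. Comparison with the first zero of $G$ shows that $\mathbb P[\Lambda_i>x]\le C/x$. Since $R_i\le\Lambda_i$, it follows that
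$$\hat{\mathbb E}\big[\Lambda_i^{1/4}(1+|\ln R_i|)\big]<\infty.$$

Set $H=\sum_{i=1}^j(e^{Z_{i-1}}\Lambda_i)^{1/4}$. In the $i$-th term, apply (10) to the steps after $i$, and then to the steps before $i$. This gives
$$\hat{\mathbb E}[H;A]\le C\sum_{i=1}^ji^{-3/2}(1+j-i)^{-3/2}\le Cj^{-3/2}.$$
By Markov's inequality, there is a constant $H_0$ with $\hat{\mathbb P}[A,\,H\le H_0]\ge cj^{-3/2}$. On $A$, the density of $\mathbb P$ with respect to $\hat{\mathbb P}$ is $\rho^je^{-Z_j/2}\ge\rho^j$. Thus
$$\mathbb P[A,\ H\le H_0]\ge cg_k.$$
On this event, a wedge process started at $G=y$ completes $j$ passages within time $(yH_0^4)^2$. It keeps $G\le yH_0^4$ throughout and ends with $G\ge y/e$.

Choose $y_0$ with $y_0H_0^4<\min\{\frac12,\min J\}$. With probability at least $c$, the process in the rhombus has $\tau_1<\frac14$ and $G_{\tau_1}\in[y_0/2,y_0]$. It then agrees with the wedge process as long as $G<a$. So with conditional probability at least $cg_k$, we have $\tau_{k+2}<\frac12$ and $G_{\tau_{k+2}}\ge y_0/(2e)$. From there, $\zeta>1$ with probability at least $c$. Hence $q_k\ge cg_k$. ∎

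## Appendix E. Proof of Lemma 3

Constants in this appendix may depend on $\eta$. Put $n_u=\ln u/\ln(1/\rho)$. Because $m<\rho^{1/2}$, there is $\gamma_1<\frac12$ such that $j=\lceil\gamma_1n_u\rceil$ satisfies
$$b^{3/4}m^j=o(1/u). \tag{13}$$
Choose $\gamma_2>0$ and $\gamma$ with $2\gamma_1+\gamma_2<\gamma<1$. If $k<\gamma n_u$, then $\mathbb P[0<M\le2b]\le Cb=o(g_k)$, and we are done. It remains to show that, on $\{0<M\le2b\}$, we have $\nu(v;[0,1])\le\gamma n_u$ outside an event of probability $o(1/u)$.

Put $j'=\lceil\gamma_2n_u\rceil$ and $\rho_\eta=\cos(\arctan(\kappa\eta))<1$. Choose $\alpha\in(0,\frac12)$ so small that $\rho_\eta^{j'}\le u^{-2\alpha}$, and set $b'=bu^\alpha$. Define three times:

- $\theta_1$ is the first time at which $G=2b$;
- $\theta_2$ is the first time after $\theta_1$ at which $G=b'$;
- $\theta_3$ is the first time after $\theta_2$ at which $G=2b$.

Then $\{0<M\le2b\}=\{\theta_1\le1<\zeta\}$, and $\mathbb P[\theta_2<\zeta]=2b/b'$.

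We compare $v$ with three auxiliary lazy processes, all driven by $(S,B)$ and each started from zero imbalance. The first starts at time $0$ in the inner rhombus $|D|\le\kappa G'$, where $G'=G-b$. The second starts at $\theta_1$ in the thin wedge $|D|\le\kappa\eta G$. The third starts at $\theta_2$ in the inner rhombus. Write $\tau^{(1)}_i,\tau^{(2)}_i,\tau^{(3)}_i$ for their alternating contact times.

We discard four events. In each case we apply Lemma 6, with the stopping time set to $\infty$ when the stated ordering fails.

*A second descent.* Using the stopping time $\theta_3$,
$$\mathbb P[\theta_3\le1<\zeta]\le Cb\cdot b/b'=o(1/u).$$

*Many passages on the way down.* Up to $\theta_1$ we have $G'\ge b$. Use the stopping time $\theta_1$, and Lemma 5 with $p=\frac14$ in the inner rhombus. With $\theta=\tau_j^{(1)}$,
$$\mathbb P[\theta\le\theta_1\le1<\zeta]\le Cb\,\mathbb E\big[e^{-\lambda\theta}(G'_\theta/b)^{1/4};\ \theta\le\theta_1\big]\le Cb^{3/4}m^j.$$

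*Many passages near the vertex.* On $[\theta_1,\theta_2\wedge\zeta]$, the process $G$ is a Brownian motion bounded by $b'$. Take $\theta=\tau_{j'}^{(2)}$ and use $G_\theta\le(b'G_\theta)^{1/2}$. Up to the first contact, $G^{1/2}$ is a supermartingale. After it, Lemma 2 with $p=\frac12$ applies. Therefore
$$\mathbb P[\theta\le\theta_2,\ \theta\le1<\zeta]\le C(bb')^{1/2}\rho_\eta^{j'}\le Cbu^{-\alpha}=o(1/u).$$

*Many passages on the way up.* On $[\theta_2,\theta_3]$ we have $G\le2G'\le C(G')^{3/4}$. Take $\theta=\tau_j^{(3)}$. Up to the first contact, $(G')^{3/4}$ is a supermartingale. After it, Lemma 5 with $p=\frac34$ applies. Therefore
$$\mathbb P[\theta\le\theta_3,\ \theta\le1<\zeta]\le C\,\frac b{b'}\,(b')^{3/4}m^j\le Cb^{3/4}m^j.$$

By (13), all four events have probability $o(1/u)$. Outside them, split $[0,1]$ at $\theta_1$ and $\theta_2\wedge1$. On each piece, the corresponding auxiliary process stays within $\pm\psi$, so Lemma 1 applies. The count $\nu$ is subadditive over adjacent intervals, because an increment that straddles a split point keeps its sign on at least one side. Hence, for large $u$,
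$$\nu(v;[0,1])\le2j+j'+3\le\gamma n_u.\qquad∎$$

## Appendix F. Proof of Proposition 3

*Upper bound.* Fix a policy with capacity $u$ and at most $k$ reversals. By Appendix A and Section 4.2, it is almost surely unsafe on $\{\zeta\le1\}$, on $E_1$, and on $E_2:=\{\tau_{k+2}<1<\zeta\}$. Its probability of being safe is thus at most
$$F-p_u-q_k+\mathbb P[E_1\cap E_2].$$
By (9) and Lemma 4, with $L$ arbitrarily large, $\mathbb P[E_1,\,M>2b]=o(1/u)$. The lazy policy is $\psi$-reactive because $\psi\le\kappa G$ before $\zeta$. So Lemma 3 gives $\mathbb P[E_2,\,M\le2b]=o(u^{-1}+g_k)$. Neither bound depends on the policy, and together they bound $\mathbb P[E_1\cap E_2]$.

*Lower bound.* Run (7) without freezing, and fix $L\ge8/\kappa$. Suppose that $\zeta>1$ and $|D_t|>\kappa G_t$ for some $t\le1$. Let $s$ be the last time before $t$ with $|D_s|=\psi_s$. On $(s,t]$ the link works at full rate and $D\ne0$, so
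$$\kappa G_t<|D_t|=\psi_s+\tilde B_t-\tilde B_s-u(t-s). \tag{14}$$
Since $\kappa G_s-\psi_s\ge\kappa\min\{G_s/2,b\}$, inequality (8) holds.

If $G_s>L/u$, then $\mathcal B_L$ occurs. If $G_s\le L/u$ and $u$ is large, then $\psi_s\le\kappa\eta L/u$, and (14) gives $Y_t>\kappa(G_t-\eta L/u)$. The unfrozen policy is therefore safe with probability at least
$$\Phi(a-\eta L/u,u,\infty)-\mathbb P[\mathcal B_L]\ \ge\ F(a)-p_u(a)-\frac{C\eta L+Ce^{-cL}+o(1)}u.$$
Here we used Proposition 1 and Lemma 4.

Freezing has an effect only if $\nu(v;[0,1])>k+1$. On $\{M>2b\}$, compare $v$ with the lazy policy of the inner rhombus. Both start at zero, so Lemma 1 and Proposition 2 give
$$\mathbb P\big[M>2b,\ \nu(v;[0,1])>k+1\big]\le q_k(a-b)\le q_k(a)+Cbg_k.$$
Lemma 3 covers $\{0<M\le2b\}$. Choosing $L$ large, then $\eta$ small, and then $u$ large proves the proposition. ∎

## Appendix G. Proofs of Theorems 1 and 2 and Corollary 2.1

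Let $a_{u,k}=N(U,k)/(\sigma_c\sqrt T)$. These numbers lie between $a_*$ and the normalized storage needed without transport. Take $J$ to contain that interval in its interior, so that $F'\asymp1$ on $J$.

*Theorem 1.* By (3) and continuity,
$$F(a_{\infty,k})-F(a_*)=q_k(a_{\infty,k}).$$
Proposition 2 gives $a_{\infty,k}-a_*\asymp g_k$. ∎

*Theorem 2.* Put $\epsilon_{u,k}=u^{-1}+g_k$ and $q_\infty=0$. The function $\Phi(\cdot,u,k)$ is below $1-\delta$ to the left of $a_{u,k}$, and at least $1-\delta$ to its right. Since $F-p_u-q_k$ is continuous, Proposition 3 gives
$$F(a_{u,k})-F(a_*)=p_u(a_{u,k})+q_k(a_{u,k})+o(\epsilon_{u,k}).$$
By Propositions 1 and 2, $a_{u,k}-a_*\asymp\epsilon_{u,k}$ for all $u$ above some constant $u_0$. For $1\le u\le u_0$, the same holds by monotonicity in $u$ and the boundedness of $J$. Multiplying by $\sigma_c\sqrt T$ gives (5).

Now let $u,k\to\infty$. The Lipschitz constants of $p_u$ and $q_k$ tend to zero, so
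$$F'(a_*)(a_{u,k}-a_*)=p_u(a_*)+q_k(a_*)+o(\epsilon_{u,k}).$$
In the same way,
$$F'(a_*)(a_{u,\infty}-a_*)=p_u(a_*)+o(u^{-1}),\qquad F'(a_*)(a_{\infty,k}-a_*)=q_k(a_*)+o(g_k).$$
These three relations give (6). ∎

*Corollary 2.1.* Extend $g_k$ to real $k\ge0$. Then $ug_{k^*+x}\asymp\rho^x$ for each fixed $x$ as $u\to\infty$. Since $g$ is decreasing, $ug_k\to0$ exactly when $k-k^*\to+\infty$, and $ug_k\to\infty$ exactly when $k-k^*\to-\infty$.

By (5), the ratio $\Delta(U,k)/\Delta(U,\infty)$ is of order $1+ug_k$. This proves the second equivalence, and shows that the ratio can tend to $1$ only if $k\to\infty$. When $k\to\infty$, (6) shows that the ratio tends to $1$ exactly when $\Delta(\infty,k)/\Delta(U,\infty)\to0$. That quotient is of order $ug_k$, which proves the first equivalence. ∎

## References

[1] A. Dey, V. Khatana, A. Mani, M. V. Salapaka, Storage and transport capacity design for a self-reliable two-node stochastic resource system, arXiv:2606.12707 (2026).

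[2] V. E. Beneš, Girsanov functionals and optimal bang-bang laws for final value stochastic control, Stochastic Process. Appl. 2 (1974).

[3] N. Ikeda, S. Watanabe, A comparison theorem for solutions of stochastic differential equations and its applications, Osaka J. Math. 14 (1977).

[4] K. Burdzy, W. Kang, K. Ramanan, The Skorokhod problem in a time-dependent interval, Stochastic Process. Appl. 119 (2009).

[5] S. R. S. Varadhan, R. J. Williams, Brownian motion in a wedge with oblique reflection, Comm. Pure Appl. Math. 38 (1985).

[6] R. J. Williams, Reflected Brownian motion in a wedge: semimartingale property, Z. Wahrsch. Verw. Gebiete 69 (1985).

[7] P. L. Davies, A. Kovac, Local extremes, runs, strings and multiresolution, Ann. Statist. 29 (2001).

[8] D. L. Iglehart, Random walks with negative drift conditioned to stay positive, J. Appl. Probab. 11 (1974).

[9] V. I. Afanasyev, C. Böinghoff, G. Kersting, V. A. Vatutin, Limit theorems for weakly subcritical branching processes in random environment, J. Theoret. Probab. 25 (2012).

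[10] A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, Math. USSR-Sb. 39 (1981).

[11] C. Borell, Convex measures on locally convex spaces, Ark. Mat. 12 (1974).

[12] Z. Shi, Branching Random Walks, Lecture Notes in Mathematics 2151, Springer, 2015.

[13] J. T. Kent, Eigenvalue expansions for diffusion hitting times, Z. Wahrsch. Verw. Gebiete 52 (1980).
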